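# A Short Analysis of Greedy Local Improvement for Weighted Set Packing

Claude

*Autonomous unpublished manuscript*

The algorithm BestImp of Chandra and Halldórsson computes a greedy packing of positively weighted sets of size at most $k$, and then repeatedly makes the local exchange with the largest ratio of inserted to deleted weight. They proved that, when run to a local optimum, it has performance ratio at most $2(k+1)/3$, and that this bound is asymptotically tight.

We give short, self-contained proofs of both statements. The upper bound, which holds in all $(k+1)$-claw free graphs, comes from one counting inequality and the area of a trapezoid. The lower bound comes from the points and axis-parallel lines of a grid, and improves the original $2k/3-O(k^{3/4})$ to $2k/3-O(\sqrt k)$.

*Key Words:* set packing, claw-free graphs, greedy algorithms, local search, performance ratio.

## 1. INTRODUCTION

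This paper concerns a classical optimization problem.

**Weighted $k$-Set Packing.** The input is a finite family of sets of size at most $k$, each with a positive weight. The task is to select pairwise disjoint members whose total weight is as large as possible.

The greedy algorithm has performance ratio $k$. Local search with exchanges of bounded size attains only about $k-1$, as shown by Arkin and Hassin [1] and by Bafna *et al.* [2]. Chandra and Halldórsson [4] were the first to lower the coefficient of $k$. Their algorithm BestImp starts from the greedy solution and always makes the exchange with the best ratio of inserted to deleted weight. Their main theorem places its performance ratio between $2k/3-O(k^{3/4})$ and $2(k+1)/3$.

Later algorithms have better ratios. Berman [3] obtained $(k+1)/2$ by local search on the squared weights, and his analysis was shortened by Oosterwijk [8] and by Thiery and Ward [10]. Taziki and Zenklusen [9] reached about $0.4226k$ for large $k$. Recent preprints of Hajiaghayi and Mittal [6] and of Hu *et al.* [7] bring the coefficient arbitrarily close to $1/4$. These results concern other algorithms and do not bound the ratio of BestImp. The only earlier analysis of BestImp that we know is the original one.

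That analysis follows a *projection* of the optimum onto the changing solution. Since the ratios of successive exchanges need not decrease, it extracts the subsequence of their record lows. It then introduces a potential function and an auxiliary recurrence, and proves two inequalities by simultaneous induction.

We replace all of this by a single quantity, the *total weight inserted so far*. Scale the optimum to $k+1$. A counting argument shows that once weight $t$ has been inserted, the best exchange deletes at most $t-1$ units per unit it inserts, and that the algorithm cannot stop while $t<2$. The greedy phase inserts at least one unit and deletes nothing. The second unit yields a net gain of at least one half. The output therefore weighs at least $3/2$, which is the theorem.

The counting argument groups the optimal vertices around neighbors in the current solution, as in [4, Lemma 3.2] and also in [3, 9]. The resulting inequality could be assembled from the projection estimates of [4]; we prove it directly. Summing marginal gains against the weight spent is familiar from greedy covering and budgeted maximization [5, 11]. Our contribution to the upper bound is the observation that inserted weight can play the role of the budget, which makes the order of the exchange ratios irrelevant.

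For the lower bound we keep the plan of [4], in which heavy greedy sets are traded for light ones in stages of decreasing profit. The construction there merges biregular graphs and then removes 4-cycles by a transformation over a finite field. We use a grid, in which two points lie on at most one line from the outset. This gives an explicit set system and a smaller error term.

Section 2 defines the algorithms. Section 3 proves the counting inequality and, as a first application, recovers the upper bound of [4] for the threshold algorithm AnyImp. Sections 4 and 5 prove the upper and lower bounds for BestImp, and Section 6 concludes.

## 2. DEFINITIONS AND NOTATION

Let $k\ge1$, and let $G=(V,E)$ be a nonempty finite graph with positive vertex weights $w$. (Vertices of nonpositive weight are of no use and are discarded.) We assume that $G$ is *$(k+1)$-claw free*, that is, no vertex has $k+1$ pairwise nonadjacent neighbors. The intersection graph of a family of sets of size at most $k$ has this property, and its independent sets are the packings.

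Fix a maximum weight independent set $O$, and put $OPT=w(O)$. The *performance ratio* of an algorithm is the supremum, over all inputs and executions, of $OPT$ divided by the weight of the output.

Write $N(v)$ for the set of neighbors of $v$, and let $N[v]=N(v)\cup\{v\}$. For $U,Q\subseteq V$, let $N_U[v]=N[v]\cap U$ and $N_U(Q)=U\cap\bigcup_{v\in Q}N(v)$. Every closed neighborhood contains at most $k$ vertices of $O$, so

$$\sum_{b\in O}w(N_U[b])\le k\,w(U)\qquad\text{for every }U\subseteq V. \tag{1}$$

### *The Algorithms*

Greedy selects a heaviest remaining vertex, eliminates its closed neighborhood, and continues until no vertex remains. Its output $Gr$ is a maximal independent set. For $b\in O$, let $g(b)$ be the vertex whose selection eliminated $b$. Then

$$g(b)\in N_{Gr}[b]\qquad\text{and}\qquad w(g(b))\ge w(b). \tag{2}$$

In particular, (1) gives $OPT\le k\,w(Gr)$.

An *improvement* of an independent set $I$ is specified by a vertex $x\in I$ and a nonempty independent set $Q\subseteq N(x)$. It inserts $Q$ and deletes $N_I(Q)$, and its *payoff* is $w(Q)/w(N_I(Q))$. For $\alpha\ge1$, we call $I$ *$\alpha$-locally optimal* if no improvement has payoff greater than $\alpha$.

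```
BestImp(G)
  I ← Gr
  while some improvement of I has payoff greater than 1 do
    apply an improvement of maximum payoff
    extend I arbitrarily to a maximal independent set
  output I
```

The compact pseudocode in [4] is the case in which the extensions are made greedily. For $\alpha>1$, the algorithm AnyImp$_\alpha$ has the same form, but applies any improvement of payoff at least $\alpha$ and stops when there is none.

### *Running Time*

Both algorithms terminate, since each iteration increases $w(I)$. Our theorems concern the algorithms as just stated.

For fixed $k$, the rounding used in [4] makes them polynomial. If $G$ has $n\ge2$ vertices, round the weights down to multiples of $w(Gr)/n^2$. There are then at most $kn^2$ iterations, each taking time $n^{O(k)}$. The optimum drops by at most $OPT/n$, so the guarantee worsens by a factor of at most $n/(n-1)$.

## 3. THE COUNTING ARGUMENT

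The upper bounds rest on one inequality.

**Lemma 3.1.** *Let $\alpha\ge1$, and let $I$ be a maximal independent set that is $\alpha$-locally optimal. Then*

$$\Bigl(1+\frac1\alpha\Bigr)OPT\le w(I)+k\,w(I\cup Gr).$$

*Proof.* For each $b\in O$, choose $f(b)\in N_I[b]$, taking $f(b)=g(b)$ whenever $g(b)\in I$. A choice exists because $I$ is maximal. Let $R(b)=N_I[b]-\{f(b)\}$.

By this choice $g(b)\notin R(b)$, so (2) gives $w(b)+w(R(b))\le w(N_{I\cup Gr}[b])$. Summing over $b$ and using (1),

$$OPT+\sum_{b\in O}w(R(b))\le k\,w(I\cup Gr). \tag{3}$$

For $x\in I$, the independent set $Q=f^{-1}(x)\subseteq N[x]$ satisfies

$$\frac{w(Q)}{\alpha}\le w(x)+\sum_{b\in Q}w(R(b)).$$

This is trivial if $Q\subseteq\{x\}$. Otherwise $Q\subseteq N(x)$ defines an improvement, which has payoff at most $\alpha$ and deletes $\{x\}\cup\bigcup_{b\in Q}R(b)$. Summing over $x$,

$$\frac{OPT}{\alpha}\le w(I)+\sum_{b\in O}w(R(b)). \tag{4}$$

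Add (3) and (4). ∎

*The Inserted Weight.* At any point of an execution, let $t$ be the total weight inserted so far. This includes the greedy phase and the extensions, and counts a vertex each time it is inserted. Every vertex of $I\cup Gr$ has been inserted at least once, so

$$w(I)\le w(I\cup Gr)\le t. \tag{5}$$

*The Ratio of AnyImp.* We illustrate the method on [4, Theorem 3.3], which is not needed later.

**Theorem 3.2.** *For $\alpha>1$, the performance ratio of AnyImp$_\alpha$ on $(k+1)$-claw free graphs is at most $(k+1-1/\alpha)/(1+1/\alpha-1/\alpha^2)$.*

*Proof.* Put $c=1/\alpha$, and let $I$ be the output and $t$ the final inserted weight. At most $c\,(t-w(Gr))$ has been deleted, so $w(I)\ge(1-c)t+c\,OPT/k$. By Lemma 3.1 and (5), multiplied by $1-c$,

$$(1-c^2)\,OPT\le(1-c)\,w(I)+k(1-c)\,t\le(k+1-c)\,w(I)-c\,OPT.\qquad∎$$

## 4. THE PERFORMANCE RATIO OF BESTIMP

**Theorem 4.1.** *The performance ratio of BestImp on $(k+1)$-claw free graphs, and hence for weighted $k$-set packing, is at most $2(k+1)/3$.*

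*Proof.* Scale the weights so that $OPT=k+1$. Let $I_0=Gr,I_1,\dots,I_r$ be the successive maximal solutions, and let $t_i$ be the inserted weight on reaching $I_i$. For $i<r$, let $\alpha_i>1$ be the payoff of the improvement applied to $I_i$, and put $\alpha_r=1$. Each $I_i$ is $\alpha_i$-locally optimal, so Lemma 3.1 and (5) give

$$1+1/\alpha_i\le t_i. \tag{6}$$

In particular, $t_r\ge2$.

Let $\varphi(t)$ equal $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ for $t\ge2$. By (6), $1-1/\alpha_i\ge\max\{0,2-t\}\ge\varphi(t)$ for all $t\ge t_i$. The passage from $I_i$ to $I_{i+1}$ inserts weight $t_{i+1}-t_i$ and deletes at most $1/\alpha_i$ times as much. Hence

$$w(I_r)\ \ge\ t_0+\sum_{i<r}\Bigl(1-\frac1{\alpha_i}\Bigr)(t_{i+1}-t_i)\ \ge\ \int_0^{t_r}\varphi(t)\,dt\ =\ \frac32.\qquad∎$$

## 5. A LOWER BOUND CONSTRUCTION

**Theorem 5.1.** *For every $k\ge4$, there is an instance of weighted $k$-set packing on which some execution of BestImp outputs a packing of weight at most*

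$$\Bigl(\frac32+\frac4{\sqrt k}\Bigr)\frac{OPT}{k}.$$

*Consequently, its performance ratio is at least $2k/3-O(\sqrt k)$.*

The proof occupies this section. A closing remark removes the dependence on tie-breaking.

*The Hard Instance.* Put $m=\lceil k/2\rceil-1$ and

$$\beta_j=\sqrt{\frac{k}{2j}}\quad(1\le j\le m),\qquad\beta_{m+1}=1.$$

Then $\beta_1>\dots>\beta_m>1$.

Let $D=\{-2,-1,0,1,\dots,m\}$ be the set of *directions*; since $k\ge4$, we have $|D|\le k$. The *points* are the elements of the grid $X=\mathbb Z_k^D$. A *$j$-line* consists of $k$ points that agree in every coordinate except coordinate $j$.

The *color* of a point $x$ is $\sum_{i\ne0}x_i \bmod k$. All points of a $0$-line have the same color, which we call the color of the line. Every other line has exactly one point of each color.

The ground set is $X\times D$, and the family has one set for each point and each line:

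- A point $x$ gives the set $\{x\}\times D$, of weight $1$.
- A $0$-line $\ell$ gives the set $\ell\times\{0\}$, of weight $1$.
- For $j<0$, a $j$-line $\ell$ gives the set $\ell\times\{j\}$, of weight $\sqrt{2/k}$.
- For $j>0$, a $j$-line $\ell$ gives the set $\ell\times\{j\}$ with $(x,j)$ replaced by $(x,0)$, where $x$ is the point of color $j$ on $\ell$. Its weight is $\beta_j/k=1/\sqrt{2kj}$.

All these sets have size at most $k$. We identify points and lines with the corresponding vertices of the intersection graph.

A point is adjacent exactly to the lines through it. A $0$-line of color $j\in\{1,\dots,m\}$ is also adjacent to the $j$-lines through its $k$ points. We call these $k$ lines its *children*. Every line of positive direction has exactly one parent, and there are no other adjacencies. In particular, the points form a packing, so $OPT\ge|X|$.

*An Execution of BestImp.* Greedy may begin by selecting all $0$-lines. This eliminates the points and the lines of positive direction. It then selects all lines of negative direction.

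To *split* a $0$-line of color $j\in\{1,\dots,m\}$ is to replace it by its children. Starting from $Gr$, split the $0$-lines of color $1$ one at a time, then those of color $2$, and so on through color $m$. A split of color $j$ is an improvement of payoff $\beta_j$. Every solution in this sequence is maximal: each point lies on a selected line of negative direction, and each unselected line has a selected parent or child.

Say that a solution in the sequence is in *stage $j$* if the next split has color $j$, and that the last solution is in stage $m+1$. The following lemma shows that every split has maximum payoff and that the last solution is $1$-locally optimal. The sequence is therefore an execution of BestImp.

**Lemma 5.2.** *A solution $I$ in stage $j$ is $\beta_j$-locally optimal.*

*Proof.* Let $\ell\in I$ have direction $d$, and let $Q\subseteq N(\ell)$ be independent. Divide $Q$ into its set $P$ of points and its set $L$ of lines.

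For $x\in P$, let $T(x)$ consist of the lines through $x$ with directions in $\{-2,-1\}\cup\{1,\dots,j-1\}$, omitting direction $d$. These lines belong to $N_I(Q)$. The sets $T(x)$ are pairwise disjoint, because two points of $\ell$ lie on no other common line. The omitted line, if any, weighs at most $\sqrt{2/k}$. Using $1/\sqrt i\ge2(\sqrt{i+1}-\sqrt i)$, we obtain

$$w(T(x))\ge\sqrt{\frac2k}+\sum_{i=1}^{j-1}\frac1{\sqrt{2ki}}\ge\sqrt{\frac{2j}{k}}\ge\frac{w(x)}{\beta_j}. \tag{7}$$

If $L$ is nonempty, there are two cases.

- If $d=0$, then $L$ consists of children of $\ell$, and $N_I(L)=\{\ell\}$. Since $\ell$ has not been split, its color $i$ satisfies $j\le i\le m$. Thus $w(L)\le\beta_i\le\beta_j\,w(\ell)$.
- If $d>0$, then $L$ consists of the parent of $\ell$, of weight $1$. The set $N_I(L)$ consists of the $k$ children of that parent, of total weight $\beta_d>1$.

In each case $w(L)\le\beta_j\,w(N_I(L))$. Moreover, all lines of $N_I(L)$ have direction $d$, so none belongs to a set $T(x)$. Adding (7) over $x\in P$ now gives $w(Q)\le\beta_j\,w(N_I(Q))$. ∎

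*The Weight of the Output.* Each direction has $|X|/k$ lines, and each color occurs on a $1/k$ fraction of the $0$-lines. The output $I$ thus contains a fraction $1-m/k\le1/2+1/k$ of the $0$-lines, together with all other lines. Since $\sum_{j=1}^m1/\sqrt{2kj}\le\sqrt{2m/k}\le1$,

$$w(I)\le\Bigl(\frac12+\frac1k+2\sqrt{\frac2k}+1\Bigr)\frac{|X|}{k}\le\Bigl(\frac32+\frac4{\sqrt k}\Bigr)\frac{OPT}{k}.$$

This proves Theorem 5.1. ∎

*Remark.* Give the points weight $1-\delta$ instead of $1$, where $0<\delta<1$. Greedy must then select the $0$-lines first, and the last inequality in (7) becomes strict. In stage $j\le m$, the only improvements of payoff $\beta_j$ are now the splits of color $j$, so every execution has the same output. Letting $\delta\to0$ shows that the lower bound on the performance ratio holds under every tie-breaking rule.

## 6. CONCLUSIONS

For $k\ge4$, Theorems 4.1 and 5.1 place the performance ratio $\rho$ of BestImp in the range

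$$\frac{2k}{3}-\frac{16}{9}\sqrt k\ \le\ \rho\ \le\ \frac{2(k+1)}{3},$$

both for weighted $k$-set packing and for $(k+1)$-claw free graphs. We have not determined the order of the second term. The loss of order $\sqrt k$ in our construction comes from the two negative directions, which keep the algorithm from inserting optimal sets at the start. We do not know whether a loss of this order is necessary.
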